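\documentclass[10pt]{article}
\usepackage[totalwidth=450pt,totalheight=640pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\good}{\mathrm{good}}
\newcommand{\bad}{\mathrm{bad}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\ow}{\triangleleft}
\newcommand{\Block}{\textsc{Block}}
\newcommand{\Test}{\textsc{Test}}

\title{A Parameterized Complexity Analysis of\\ Property Directed Reachability in Bounded Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
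B\"ackstr\"om, Jonsson, Ordyniak and Szeider classified bounded planning, parameterized by the plan length $k$, under the PUBS restrictions and under bounds on the numbers of preconditions and effects. Two maximal fragments are fixed-parameter tractable, by unrelated algorithms: post-unique instances, and instances with no preconditions and at most two effects. We ask whether one general-purpose algorithm is fixed-parameter on both. We show that this holds for the basic form of the model checking algorithm PDR (IC3), with minimal clauses, regressed proof obligations and an initial count of the unsatisfied goals. However it resolves its choices, the number of clauses it learns is bounded in terms of $k$ alone. Under every combination of the restrictions that is not contained in one of the two fragments, it must learn $n^{\Omega(k)}$ clauses in the worst case. On the second fragment the worst-case dependence on $k$ is a tower of exponentials of height $(1+o(1))k$. Generalizing clauses against true bounded reachability lowers this to a doubly exponential function, which is optimal for proofs by clausal frames.
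\end{abstract}

\section{Introduction}

The bounded planning problem asks whether at most $k$ actions can take an initial state to a state that satisfies a goal. B\"ackstr\"om, Jonsson, Ordyniak and Szeider~\cite{BJOS} determined its complexity, with parameter $k$, under the P, U, B and S restrictions~\cite{BN95} and under Bylander's restrictions on the numbers of preconditions and effects~\cite{Byl94}. They solve post-unique instances with a bounded search tree. They reduce instances with no preconditions and at most two effects, called $(0,2)$ instances, to \textsc{Directed Steiner Tree}, which is solved by dynamic programming over subsets~\cite{DW71}. Every case not covered by these two algorithms is W[1]-hard.

They also point out that a lightly modified partial-order planner is a fixed-parameter algorithm for post-unique instances~\cite{BCJOS}, and they suggest that planners may profit from tractable structure without being designed for it. This raises a question that seems not to have been considered. \emph{Is there a general-purpose algorithm that is fixed-parameter on all the tractable cases of the classification?} The $(0,2)$ case is the obstacle. A goal may have arbitrarily many producers, so forward search and regression can both meet $n^{\Omega(k)}$ nodes, and a Steiner tree algorithm bears little resemblance to a planner.

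We find such an algorithm in model checking. \emph{Property directed reachability} (PDR, or IC3) is due to Bradley~\cite{Bra11} and was refined by E\'en, Mishchenko and Brayton~\cite{EMB11}. It is a standard tool in hardware verification, and Suda~\cite{Sud14} adapted it to planning. It searches backwards from the goal and learns a clause from every failure. Little is known about how many clauses it learns. Feldman et al.\ proved exponential lower bounds in a query model for invariant inference~\cite{FISS20}. They also bounded the number of frames of an idealized variant that learns all possible clauses at once~\cite{FSSW22}. Feldman and Shoham~\cite{FS22} bounded the number of SAT calls of that variant, and of an interpolation-based algorithm. The closest parameterized work that we know is by Fabia\'nski et al.~\cite{FPST19}, who showed that a different counterexample-driven scheme is fixed-parameter for domination and independence problems on certain graph classes. We are not aware of an earlier fixed-parameter bound for PDR.

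\subsection*{Our results}

We analyse the basic algorithm as given in~\cite[Algorithm~1]{FSSW22}, which has neither clause propagation nor relative induction. We let it generalize predecessor states by regression, and reject at once if there are more unsatisfied goals than $k$ actions can affect. Table~\ref{tab} gives an overview.

On both tractable fragments, \emph{every} run of this algorithm learns at most $f(k)$ clauses, whatever the size of the instance. In all other cases of the classification there are instances on which every run learns $n^{\Omega(k)}$ clauses. This lower bound needs no complexity assumption. The upper bounds extend beyond the two fragments. In particular, the unmodified algorithm solves \textsc{Vertex Cover}, unweighted \textsc{Directed Steiner Tree} and \textsc{$k$-Path} in fixed-parameter time when they are encoded directly as planning instances. These problems are the usual examples for three different algorithmic techniques.

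Our bounds are larger than those of the specialized algorithms, and for $(0,2)$ instances we show that this is inherent. The worst-case dependence on $k$ is a tower of height $(1+o(1))k$, even if an arbitrary fixed polynomial factor is allowed. A stronger form of clause generalization reduces it to $2^{2^{O(k)}}$. Apart from the constant in the exponent, no method that proves the absence of a plan by clausal frames does better.

\begin{table}[tb]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Fragment & Upper bound, all runs & Worst-case lower bound\\
\midrule
post-unique & $2^{2^{O(k\log k)}}$ & \\
$(0,2)$ & $k\cdot\exp_k(2k)$ & $\exp_{k-O(1)}(1)\cdot n^\lambda$, some run\\
$(0,2)$, exact generalization & $2^{2^{O(k)}}$ & $2^{2^{\Omega(k)}}\cdot n^\lambda$, all runs\\
all W[1]-hard cases & & $n^{\Omega(k)}$, all runs\\
\bottomrule
\end{tabular}
\caption{The number of clauses learned by PDR. Here $\exp_t$ is the $t$-fold exponential, and $\lambda$ is an arbitrary constant on which the hidden constants in the lower bounds may depend.}
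\label{tab}
\end{table}

\subsection*{Outline}

Sections~\ref{sec:pc} and~\ref{sec:fw} fix the terminology and Section~\ref{sec:pdr} describes the algorithm. Section~\ref{sec:hard} treats the hard cases and Section~\ref{sec:fpt} the tractable ones. Section~\ref{sec:dep} determines the dependence on $k$ for $(0,2)$ instances. Section~\ref{sec:sum} assembles the classification, and Section~\ref{sec:disc} lists open questions.

\section{Parameterized Complexity}\label{sec:pc}

An algorithm is \emph{fixed-parameter} if its running time on inputs of size $n$ with parameter $k$ is at most $f(k)n^{O(1)}$ for a computable $f$. Put $\exp_0(x)=x$ and $\exp_{t+1}(x)=2^{\exp_t(x)}$. A function is \emph{elementary} if it is bounded by $\exp_t$ for some fixed $t$.

A \emph{sunflower} with \emph{core} $K$ is a family of sets any two of which intersect exactly in $K$. Removing $K$ from a member leaves its \emph{petal}.

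\begin{proposition}[Erd\H{o}s and Rado~\cite{ER60}]\label{pro:sun}
Let $w,z\ge1$. Every family of more than $z!\,w^z$ sets of size $z$ contains a sunflower with $w+1$ members.
\end{proposition}

\section{Planning Framework}\label{sec:fw}

A SAS$^+$ instance is a tuple $\PP=\langle V,D,A,I,G\rangle$, with variables $V$, a domain $D$ of at least two values, and actions $A$. We write $n$ for the size of its encoding, in which $D$ is listed. A \emph{fact} is a pair in $V\times D$. A \emph{cube} is a set of facts with at most one fact per variable, and a \emph{state} is a cube with exactly one. The initial state $I$ is a state. The goal $G$ is a cube, and so are the precondition $\pre(a)$ and the effect $\eff(a)$ of each action $a$. We say that $a$ \emph{produces} the facts in $\eff(a)$, and we put $\Delta=G\setminus I$.

For a state $s$ and a cube $Z$, let $s\ow Z$ be the state obtained by overwriting $s$ with $Z$. An action $a$ is \emph{valid} in $s$ if $\pre(a)\subseteq s$, and then it leads to the \emph{successor} $a(s)=s\ow\eff(a)$. Let $A^+$ consist of $A$ and an \emph{idle} action with empty precondition and effect. Successors are taken with respect to $A^+$, so every state is its own successor. A cube is \emph{$t$-reachable} if at most $t$ actions lead from $I$ to a state that contains it. \textsc{Bounded SAS$^+$ Planning} asks whether $G$ is $k$-reachable.

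A fact $(v,x)$ \emph{clashes} with $a$ if $\eff(a)$ gives $v$ another value, or if $\eff(a)$ does not mention $v$ and $\pre(a)$ gives $v$ another value. If no fact of a cube $Z$ clashes with $a$, then the \emph{regression} $\reg(Z,a)=\pre(a)\cup(Z\setminus\eff(a))$ is a cube. Otherwise it is undefined. For every state $s$,
\begin{equation}\label{eq:reg}
a\text{ is valid in $s$ and }Z\subseteq a(s)
\iff \reg(Z,a)\text{ is defined and contained in }s.
\end{equation}

An instance is \emph{post-unique} (P) if no fact has two producers, \emph{unary} (U) if each effect consists of one fact, and \emph{binary} (B) if $|D|=2$. It is \emph{single-valued} (S) if, for each variable, all actions that have a precondition but no effect on it require the same value. It is a \emph{$(p,e)$ instance} if $|\pre(a)|\le p$ and $|\eff(a)|\le e$ for all $a$.

\section{Property Directed Reachability}\label{sec:pdr}

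The algorithm maintains \emph{frames} $F_1,\dots,F_k$, which are sets of cubes and are initially empty. The negations of these cubes are the learned clauses. For $t\ge1$ let $[F_t]$ be the set of states that contain no cube of $F_t$, and let $[F_0]=\{I\}$. A cube is \emph{blocked at level $t$} if no successor of a state in $[F_{t-1}]$ contains it. Supersets of blocked cubes are blocked, and a blocked cube stays blocked when cubes are added to the frames.

\begin{quote}
\textsc{PDR}$(\PP,k)$
\begin{enumerate}
\item If $G\subseteq I$, accept. If $|\Delta|>k\cdot\max_{a\in A^+}|\eff(a)|$, reject.
\item For $N=1,\dots,k$ call $\Block(G,N)$. This call is \emph{round $N$}.
\item Reject.
\end{enumerate}
$\Block(R,t)$
\begin{enumerate}
\item If $t=0$, halt and accept.
\item While $R$ is not blocked at level $t$, choose $a\in A^+$ such that $\reg(R,a)$ is defined and contained in a state of $[F_{t-1}]$, and call $\Block(\reg(R,a),t-1)$.
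\item Choose an inclusion-minimal $Z\subseteq R$ that is blocked at level $t$, and \emph{learn} it, that is, add it to $F_t$.
\end{enumerate}
\end{quote}

The cubes $R$ are the \emph{obligations}. A \emph{run} is an execution with any resolution of the choices. Replacing a predecessor state by a cube of predecessors is standard~\cite{EMB11,Seu21}, and regression is the form that this takes in planning. It is also customary to add $Z$ to $F_1,\dots,F_{t-1}$. By part~(b) below this would change none of the sets $[F_i]$, so it gives the same runs.

\begin{lemma}\label{lem:inv}
Every run has the following properties.
\begin{enumerate}
\item[(a)] When $\Block(R,t)$ is called, some state of $[F_t]$ contains $R$. The call chooses no action twice, and the cube that it learns is new to $F_t$.
\item[(b)] At all times, all successors of states in $[F_{t-1}]$ lie in $[F_t]$, for $1\le t\le k$.
\item[(c)] Let $F^\circ_1,\dots,F^\circ_k$ be the frames at the start of round $N$. If $\Block(R,t)$ is called in this round and $t\ge2$, then no state of $[F^\circ_{t-1}]$ contains $R$.
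\end{enumerate}
\end{lemma}
\begin{proof}
The first statement of (a) follows from step~2, or from $F_N=\emptyset$ for the first call of a round. The frame $F_t$ does not change before step~3 of the call, so the learned cube is new. After the recursive call for $a$, the frame $F_{t-1}$ holds a subset of $\reg(R,a)$, so $a$ cannot be chosen again. Property~(b) holds initially and is preserved when a blocked cube is learned. For (c), note that $N-t$ actions of $A^+$ lead from any state containing $R$ to a state containing $G$. If the former were in $[F^\circ_{t-1}]$, the latter would be in $[F^\circ_{N-1}]$ by (b). But $F^\circ_{N-1}$ holds a subset of $G$.
\end{proof}

Call any sets of cubes $F_1,\dots,F_k$ a \emph{clausal certificate} for $\langle\PP,k\rangle$ if they satisfy (b) and no state of $[F_k]$ contains $G$. Under (b), no cube of $F_t$ is $t$-reachable, and neither is any cube blocked at level $t$. Hence a certificate shows that there is no plan of length at most $k$. A run that completes all rounds produces a certificate, and a run that reaches level $0$ has a plan on its call stack. So the algorithm is correct. The rounds do not depend on $k$, so for a solvable instance our upper bounds apply with $k$ equal to the optimal plan length.

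To bound the running time it is enough to count learned cubes. We assume that the algorithm picks one of the eligible actions, and an order in which to try dropping facts, in polynomial time.

\begin{lemma}\label{lem:time}
A run that learns $m$ cubes takes time $(m+1)^m\,(m+k+n)^{O(1)}$.
\end{lemma}
\begin{proof}
There are at most $m+k+1$ calls. A minimal blocked subset is found by dropping facts one by one. So by \eqref{eq:reg}, each call needs polynomially many tests of whether a cube $C$ is contained in a state of some $[F_t]$. This is trivial for $t=0$. For $t\ge1$, discard the cubes of $F_t$ that contradict $C$ and delete the facts of $C$ from the others. Falsifying a cube requires fixing only one variable, so cubes with at least $m$ remaining facts can be falsified last and may be ignored. For the rest, try all ways of selecting one fact from each cube, and check whether every variable retains an unselected value.
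\end{proof}

\section{Hardness Results}\label{sec:hard}

A clause that excludes two states also excludes all states that agree with both wherever they agree with each other. This observation is also used in~\cite{FSSW22}. It yields lower bounds that multiply under disjoint union.

\begin{lemma}\label{lem:prod}
Let $\PP$ have no plan shorter than $\ell$, let $1\le d\le\ell$, and let $s_1,\dots,s_m$ be states such that
\begin{enumerate}
\item each $s_i$ is $d$-reachable, and at most $\ell-d$ actions lead from $s_i$ to a goal state;
\item $s_i\cap s_j$ is $(d-1)$-reachable whenever $i\ne j$.
\end{enumerate}
Let $\PP^r$ be the disjoint union of $r\ge2$ copies of $\PP$, and let $k=r\ell-1$. Then $\PP^r$ has no plan of length at most $k$, and every clausal certificate for $\langle\PP^r,k\rangle$ has at least $m^r$ cubes.
\end{lemma}
\begin{proof}
Each copy needs $\ell$ actions, which gives the first statement. Consider the $m^r$ states that put each copy in one of $s_1,\dots,s_m$. From each of them the goal can be reached with $r(\ell-d)=k-(rd-1)$ actions, so each contains a cube of $F_{rd-1}$. The intersection of two of these states is $(rd-1)$-reachable: a copy where they differ needs $d-1$ actions, and every other copy needs at most $d$. Hence no cube of $F_{rd-1}$ lies in two of them.
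\end{proof}

\begin{theorem}\label{thm:hard}
There is an $\varepsilon>0$ such that the following holds for the class of $(1,1)$ instances satisfying U, B and S, and for the class of $(0,3)$ instances satisfying B and S. For infinitely many $k$, the class contains arbitrarily large instances with no plan of length at most $k$ for which every clausal certificate has, and every run of PDR learns, at least $n^{\varepsilon k}$ cubes.
\end{theorem}
\begin{proof}
Both constructions use binary variables $z,x_1,\dots,x_m$ with $m\ge2$.

In the first, all variables start at $0$ and the goal is $z=1$. For each $i$, one action sets $x_i=1$ unconditionally, and one sets $z=1$ with precondition $x_i=1$. Let $s_i$ be the state in which only $x_i$ is $1$. Lemma~\ref{lem:prod} applies with $\ell=2$ and $d=1$.

In the second, only $z$ starts at $0$, and the goal is that all variables are $1$. For each pair $i\ne j$ an action sets $z=1$ and $x_i=x_j=0$. For each $i$ an action sets $x_i=1$. Let $s_i$ be the state in which only $x_i$ is $0$. Lemma~\ref{lem:prod} applies with $\ell=3$ and $d=2$.

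In both cases $\PP^r$ lies in the class, $r\ge k/3$, and $n\le m^{O(1)}$ if $m\ge r$. Since $|\Delta|=r\le k$, the algorithm does not stop in step~1, and so it produces a certificate.
\end{proof}

\section{Fixed-Parameter Tractability}\label{sec:fpt}

\subsection{Post-Unique Instances}

Post-unique instances are the case $c=1$ of the next theorem. The goal, the preconditions and the effects may be arbitrarily large.

\begin{theorem}\label{thm:P}
If every fact has at most $c\ge1$ producers, then every run of PDR learns at most $(c+2)^{((k+2)!)^2}$ cubes.
\end{theorem}
\begin{proof}
We show that the cubes from earlier rounds limit the branching, and that the cubes one level down limit the size of a new cube. The \emph{weight} of a frame is the sum of the sizes of its cubes. Let $u_N$ be one more than the total weight of the frames when round $N$ ends or is cut short by acceptance, with $u_0=1$. Fix a round $N$ and put $u=u_{N-1}$.

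\begin{claim}
A call $\Block(R,t)$ with $t\ge2$ in round $N$ makes at most $cu$ recursive calls.
\end{claim}
Suppose that $a$ is chosen, and let $s\in[F_{t-1}]\subseteq[F^\circ_{t-1}]$ contain $\reg(R,a)$. By Lemma~\ref{lem:inv}(c), $s\ow R\notin[F^\circ_{t-1}]$. So $R$ has a fact outside $s$ whose variable occurs in $F^\circ_{t-1}$. This fact lies in $a(s)$, so $a$ produces it. At most $u$ facts of $R$ have a variable that occurs in $F^\circ_{t-1}$, and no action is chosen twice. The claim follows.

\begin{claim}
A cube learned at level $1$ has at most $c+1$ facts. A cube learned at level $t\ge2$ has at most $(c+1)|W|$ facts, where $W$ is the set of variables occurring in $F_{t-1}$ at that time.
\end{claim}
It suffices to find a blocked subset of this size in any blocked cube $Z$. For $t=1$, take a fact of $Z\setminus I$ and, for each of its producers $a$ that is valid in $I$, a fact of $Z\setminus a(I)$.

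For $t\ge2$, let $Z_0$ be the set of facts of $Z$ on variables in $W$. For each producer $a$ of a fact in $Z_0$, take one fact of $Z$ that clashes with $a$, if there is one. Let $Z'$ consist of $Z_0$ and these facts. Suppose that $s\in[F_{t-1}]$ has a successor $a(s)\supseteq Z'$. Membership in $[F_{t-1}]$ depends only on the variables in $W$. If $Z_0\subseteq s$, then $s\ow Z\in[F_{t-1}]$, so $Z$ is not blocked. Otherwise $a$ produces a fact of $Z_0$. No fact of $Z'$ clashes with $a$, and hence no fact of $Z$ does. The cubes $\reg(Z,a)$ and $\reg(Z',a)\subseteq s$ have the same facts on $W$. Thus $s\ow\reg(Z,a)\in[F_{t-1}]$, and again $Z$ is not blocked. So $Z'$ is blocked, which proves the claim.

By the first claim, round $N$ makes at most $Q=(cu)^N$ calls at each level $t\ge1$. Since $u\le Q$, the second claim and induction on $t$ bound the weight of $F_t$ by $((c+2)Q)^t$ throughout the round. Therefore $u_N\le((c+2)Q)^{N+1}$, which gives
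\[
(c+2)u_N\le\big((c+2)u_{N-1}\big)^{(N+2)^2}.
\]
The empty cube is never blocked, so the weight bounds the number of cubes. The theorem follows by induction on $N$.
\end{proof}

\subsection{$(0,2)$ Instances}\label{sec:02}

In this subsection no action has a precondition, so all obligations and learned cubes are subsets of $G$. Adapting the terminology of~\cite{BJOS}, let $\good(a)=G\cap\eff(a)$, and let $\bad(a)$ be the set of facts of $G$ that clash with $a$. Call the instance \emph{Steiner-like} if $|\bad(a)|\le1$ whenever $\good(a)\ne\emptyset$. Every $(0,2)$ instance is Steiner-like.

The learned cubes can now be arbitrarily large, so the previous argument fails. We show instead that each of them is determined by a subfamily of the frame below.

It is convenient to put $F_0=\{\{f\}\mid f\in\Delta\}$, while keeping $[F_0]=\{I\}$. For all $Z\subseteq G$ and $t\ge0$,
\begin{equation}\label{eq:sub}
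\text{some state of $[F_t]$ contains $Z$}\iff\text{$Z$ contains no member of $F_t$.}
\end{equation}
This is clear for $t=0$. For $t\ge1$, consider a state $s$ with $s\cap G=Z$. Consequently, $Z$ is blocked at level $t$ if and only if $Z\setminus\good(a)$ contains a member of $F_{t-1}$ for every $a\in A^+$ with $\bad(a)\cap Z=\emptyset$.

Let $\HH$ be a nonempty family of subsets of $G$. An action $a$ \emph{hits} $\HH$ if $\good(a)$ meets every member of $\HH$. The family is \emph{admissible} if $\bad(a)\neq\emptyset$ for every $a$ that hits it. Its \emph{closure} is
\[
\cl(\HH)=\bigcup\HH\ \cup\bigcup_{a\text{ hits }\HH}\bad(a).
\]

\begin{lemma}\label{lem:cl}
In a Steiner-like instance, $Z\subseteq G$ is blocked at level $t$ if and only if $\cl(\HH)\subseteq Z$ for some admissible $\HH\subseteq F_{t-1}$.
\end{lemma}
\begin{proof}
Let $\HH$ be such a family. If $\bad(a)\cap Z=\emptyset$, then $a$ does not hit $\HH$, so a member of $\HH$ lies in $Z\setminus\good(a)$. Hence $Z$ is blocked.

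Conversely, let $Z$ be blocked and let $\HH$ consist of the members of $F_{t-1}$ contained in $Z$. The idle action shows that $\HH\neq\emptyset$. If $a$ hits $\HH$, then $Z\setminus\good(a)$ contains no member of $F_{t-1}$, so $\bad(a)$ meets $Z$. As $\good(a)\ne\emptyset$, the set $\bad(a)$ is a singleton, and thus lies in $Z$.
\end{proof}

\begin{theorem}\label{thm:02}
On a Steiner-like instance, every run of PDR learns at most $k\cdot\exp_k(|\Delta|)$ cubes. On a $(0,2)$ instance, every run learns at most $k\cdot\exp_k(2k)$ cubes.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:cl} and minimality, every cube learned at level $t$ equals $\cl(\HH)$ for some $\HH\subseteq F_{t-1}$. Cubes are never removed, so at the end of the run $|F_t|\le2^{|F_{t-1}|}$, where $|F_0|=|\Delta|$. A $(0,2)$ instance with $|\Delta|>2k$ is rejected in step~1.
\end{proof}

This argument also tolerates \emph{relative induction}~\cite{Bra11}. In that variant, $Z$ counts as blocked at level $t$ as soon as $Z\not\subseteq I$ and no state of $[F_{t-1}]$ that does not contain $Z$ has a successor containing $Z$. The learned cube is one from which no single fact can be dropped, and it is added to all of $F_1,\dots,F_t$.

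\begin{proposition}\label{pro:rel}
With relative induction, the number of cubes learned on a Steiner-like instance is still bounded by a computable function of $k$ and $|\Delta|$.
\end{proposition}
\begin{proof}
Call a cube $Z$ learned at level $t$ a \emph{trap} if it contains no member of $F_{t-1}$ at that time. Then $\good(a)\cap Z\ne\emptyset$ implies $\bad(a)\cap Z\ne\emptyset$, as one sees from a state $s$ with $s\cap G=Z\setminus\good(a)$. So regression never removes a fact of $Z$, and $Z$ lies in every obligation. Hence no further call is made at level $t$, and there are at most $k$ traps.

Any other cube learned at level $t$ is blocked in the original sense, and is minimal with this property. By induction on the time of learning, every member of $F_{t-1}$, for $t\ge2$, contains a member that is a trap or was learned at level exactly $t-1$. We may apply Lemma~\ref{lem:cl} to these members alone. So the number $m_t$ of cubes learned at level $t$ satisfies $m_t\le2^{m_{t-1}+k}+1$, with $m_0=|\Delta|$.
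\end{proof}

\subsection{Consumable Variables}

A third argument covers instances outside the two fragments. A variable $v$ is \emph{consumable} if no action produces its initial value, and neither the goal nor any precondition requires another value of $v$. The remaining variables are \emph{control} variables. The proof below is in the spirit of Monien's algorithm for long paths~\cite{Mon85}.

\begin{theorem}\label{thm:cons}
Suppose that there are $b\ge1$ control variables, and that the goal and all preconditions and effects have at most $p\ge1$ facts. Then every run of PDR learns at most $f(k,p,b)(|D|+1)^b$ cubes and takes time $f(k,p,b)\,n^{O(b)}$, for a computable function $f$.
\end{theorem}
\begin{proof}
Every obligation has at most $z=p(k+1)$ facts. So a learned cube has the form $C\cup X$, where the \emph{control part} $C$ is a cube on control variables, and $X\subseteq I$ has at most $z$ facts, all on consumable variables. Let $h_0=0$, $w_t=p+2^bz\,h_{t-1}$ and $h_t=(z+1)!\,w_t^z$. We show by induction that at most $h_t$ cubes of $F_t$ have a given control part $C$.

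Otherwise Proposition~\ref{pro:sun} yields $w_t+1$ cubes $C\cup X_i$ in $F_t$ such that the $X_i$ have equal size and form a sunflower. Its core $K$ is a proper subset of each $X_i$. Consider the moment when the last of these cubes is learned. By minimality, some $s\in[F_{t-1}]$ has a successor $a(s)\supseteq C\cup K$. Let $W$ consist of the variables of $\eff(a)$ and, if $t\ge2$, the variables of those cubes of $F_{t-1}$ whose control part lies in $s$. Then $|W|\le w_t$, so some petal $X_i\setminus K$ avoids $W$.

Put $s'=s\ow(X_i\setminus K)$. If $t=1$, then $s'=s=I$. If $t\ge2$, then $s'\in[F_{t-1}]$ by the choice of $W$. The action $a$ is valid in $s'$, since we have only restored initial values of consumable variables. Moreover, $a(s')\supseteq C\cup X_i$. This contradicts the fact that $C\cup X_i$ is blocked.

There are $(|D|+1)^b$ control parts, which gives the first bound. For the tests in the proof of Lemma~\ref{lem:time}, try all values of the control variables, and give a non-initial value to each consumable variable that the tested cube does not mention. This gives the second bound.
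\end{proof}

\section{The Dependence on the Parameter for $(0,2)$ Instances}\label{sec:dep}

The lower bounds in this section use binary instances whose goal is that all variables are $1$. We call the variables \emph{nodes} and identify each with its goal fact. The nodes that start at $0$ are the \emph{terminals}. There are two kinds of actions, both without preconditions. An \emph{arc} $x\to y$ sets $x=1$ and $y=0$. A \emph{repair} sets one or two nodes to $1$. If $\Out(X)$ denotes the set of heads of arcs with tail in $X$, then
\[
\cl(\HH)=\bigcup\HH\ \cup\ \Out\Big(\bigcap\HH\Big).
\]
A nonempty family $\HH$ is admissible if and only if no repair meets all its members.

\subsection{A Non-Elementary Lower Bound}

The proof of Theorem~\ref{thm:02} loses one exponential per level. We show that the algorithm can do the same.

\begin{theorem}\label{thm:tower}
For every integer $\lambda\ge1$ there is an $r$ such that, for all sufficiently large $k$, some run of PDR on some binary $(0,2)$ instance learns at least $\exp_{k-r}(1)\cdot n^\lambda$ cubes. In particular, the number of learned cubes on $(0,2)$ instances has no bound $f(k)n^{O(1)}$ with $f$ elementary.
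\end{theorem}
\begin{proof}
Let $r\ge10\lambda$ be a power of two and let $E=k-r$.

A \emph{paired set} is a set partitioned into pairs $\{j,\bar\jmath\}$. A \emph{transversal} of it is a subset with one element from each pair. Let $M_1$ be a paired set with eight elements. Let $M_{h+1}$ be the set of transversals of $M_h$, each $J$ being paired with its complement $\bar J$. For large $E$ we can divide the pairs of $M_{E-1}$ into $r$ equal \emph{blocks} of at least two pairs each. Let $\KK_E$ be the set of transversals of single blocks, and let $\KK_h=M_h$ for $h<E$. Every $J\in M_E$ is the union of $r$ members of $\KK_E$, which we call its \emph{parts}. For $h<E$, the only part of $J\in M_h$ is $J$ itself.

The instance has nodes $\sigma_1,\dots,\sigma_r$, a node $y_0$ of \emph{rank} $0$, and nodes $y_K$ and $w_K$ of rank $h$ for all $1\le h\le E$ and $K\in\KK_h$. The terminals are $y_0$, the $\sigma$-nodes and the $w$-nodes of rank $1$. The actions are:
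\begin{itemize}
\item arcs $y_0\to y_j$ for $j\in M_1$, and $w_{\bar\jmath}\to y_i$ for distinct $i,j\in M_1$;
\item arcs $y_j\to y_K$ and $w_j\to w_K$ for $j\in K\in\KK_h$ and $2\le h\le E$;
\item a repair of $\{\sigma_i,y_K\}$ for each $i$ and each transversal $K$ of block $i$.
\end{itemize}
The $y$-nodes will force the run to learn one cube for every $J\in M_E$. The $w$-nodes will make these cubes minimal. The blocks keep the instance much smaller than $M_E$.

Let $Y$ be the set of all $y$-nodes and $\sigma$-nodes. Then $Y$ is not $(k-1)$-reachable. Indeed, the $\sigma$-nodes need $r$ repairs. The node $y_0$ needs an arc, whose head must later be set by another arc, and so on up to rank $E$. A plan needs, in addition, an arc leaving a $w$-node, so there is no plan of length at most $k$. As $|\Delta|=r+9\le2k$, every run completes all $k$ rounds.

Define $Z_j=\cl(\{\{w_{\bar\jmath}\}\})$ for $j\in M_1$, and $Z_J=\cl(\{Z_j\mid j\in J\})$ for $J\in M_h$ with $2\le h\le E$.

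\begin{claim}\label{cl:Z}
Let $J\in M_h$.
\begin{enumerate}
\item[(i)] $Z_J$ contains no $\sigma$-node, no $y$-node of rank $0$ or above $h$, and no $w$-node of rank above $h+1$.
\item[(ii)] For $K\in\KK_h$, we have $y_K\notin Z_J$ if and only if $K$ is a part of $J$. In that case also $w_K\notin Z_J$.
\item[(iii)] If $h<E$ and $L\in\KK_{h+1}$, then $w_L\in Z_J$ if and only if $\bar J\in L$.
\end{enumerate}
\end{claim}
For $h=1$ this can be read off the arcs. Let $h\ge2$ and $X=\bigcap_{j\in J}Z_j$, and assume the claim for $h-1$. Statement~(i) is immediate. For $i\in M_{h-1}$ we have $y_i\in X$ if and only if $i\notin J$. So $y_K\in Z_J$ if and only if $K\not\subseteq J$. If $K\subseteq J$, then $w_K$ lies in no $Z_j$ with $j\in J$, because $\bar\jmath\notin K$. It does not lie in $\Out(X)$ either, because $w_j\notin Z_j$ for $j\in K$. This gives~(ii). If $h<E$, the only $w$-node of rank $h$ in $X$ is $w_{\bar J}$, which gives~(iii).

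\medskip
We now describe the run, beginning with rounds $1,\dots,k-1$. Let $B_h$ be the set of $y$-nodes of rank at most $h$, with $B_{-1}=\emptyset$. Call a set \emph{plain} if it is the union of some $B_h$ and a set of $\sigma$-nodes. The closure of a family of plain sets is plain. Consider a call $\Block(R,1)$ in one of these rounds. Actions change each node independently of the others, so at most $k-2$ actions lead from any state containing $R\cap Y$ to a state containing $Y$. Hence $R\cap Y$ is not $1$-reachable, which means that it is blocked at level $1$. We let the run learn a minimal blocked subset of $R\cap Y$, and make all other choices in these rounds arbitrarily. By Lemma~\ref{lem:cl} and induction, all cubes learned in these rounds are plain, and any such cube at level $t\le E$ without a $\sigma$-node is $B_t$.

In the last round the actions are again chosen arbitrarily. For an obligation $R$, let $\Sigma(R)$ be its set of $\sigma$-nodes. Let $\rho(R)$ be the least rank of a $y$-node missing from $R$, with $\rho(G)=E$.

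\begin{claim}\label{cl:shape}
Every call $\Block(R,t)$ in round $k$ has $t=\rho(R)+|\Sigma(R)|$. Besides $\sigma$-nodes, exactly the following nodes are missing from $R$:
\begin{itemize}
\item for each missing $\sigma_i$, one node $y_K$ with $K$ a transversal of block $i$;
\item one $y$-node of each rank $\rho(R),\dots,E-1$, which has an arc to a missing node.
\end{itemize}
\end{claim}
This holds for the first call. Suppose that it holds for $\Block(R,t)$, and that this call chooses $a$. Then $t\ge2$, since there is no plan. By Lemma~\ref{lem:inv}(c) and~\eqref{eq:sub}, $R$ contains a plain cube $Z\in F_{t-1}$, and $\good(a)$ must meet $Z$. If $R=G$, then every arc clashes with a fact of $R$, so $a$ is a repair. Otherwise $Z\subseteq B_{\rho(R)-1}\cup\Sigma(R)$. If $a$ is a repair, it therefore involves a node of $\Sigma(R)$. If $a$ is an arc, its tail is in $B_{\rho(R)-1}$ and its head is missing from $R$, so its tail has rank $\rho(R)-1$. In each case the claim passes to $R\setminus\good(a)$ at level $t-1$.

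\begin{claim}\label{cl:star}
The cubes in round $k$ can be chosen so that, at all times and for all $1\le t\le E$, every cube of $F_t$ without a $\sigma$-node is $B_t$ or is $Z_J$ for some $J\in M_t$.
\end{claim}
This holds at the start of the round. Consider step~3 of a call $\Block(R,t)$ with $t\le E$.

Suppose first that $\Sigma(R)\ne\emptyset$, so that $\rho(R)<t$. If $t=1$, learn a pair consisting of a node of $\Sigma(R)$ and a $w$-terminal. It is a minimal blocked cube, since each of the two nodes can be set by one action but no action sets both. If $t\ge2$, then $R$ misses the two ends of an arc $y_j\to y_K$ with $j\in M_{t-1}$. Assume that $\cl(\HH)\subseteq R$ has no $\sigma$-node, for some nonempty $\HH\subseteq F_{t-1}$. The members of $\HH$ miss $y_j$, so $\HH=\{Z_j\}$. But $|K|\ge2$, so $Z_j$ contains the tail of another arc into $y_K$. Thus $y_K\in\cl(\HH)$, a contradiction. So any cube learned by this call contains a $\sigma$-node.

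Now suppose that $\Sigma(R)=\emptyset$, so that $\rho(R)=t$. The missing $y$-nodes of rank $t$ are those indexed by the parts of some $J\in M_t$, and $Z_J\subseteq R$ by Claim~\ref{cl:Z}. We show that the run may learn $Z_J$. For $t=1$, Lemma~\ref{lem:cl} shows that $Z_J$ is blocked, and also that it is minimal, since it contains only one terminal.

Let $t\ge2$ and $j\in J$, and let $K$ be the part of $J$ that contains $j$. Since $R$ is blocked and misses $y_K$, the arc $y_j\to y_K$ shows that $R\setminus\{y_j\}$ contains a member of $F_{t-1}$. This member can only be $Z_j$. Thus $\{Z_j\mid j\in J\}\subseteq F_{t-1}$. No repair meets these cubes, so $Z_J$ is blocked.

For minimality, let $\cl(\HH)\subseteq Z_J$ with $\HH\subseteq F_{t-1}$ admissible. The members of $\HH$ contain neither $y_0$ nor a $\sigma$-node, so they have the form $Z_j$. If $j\notin J$, then $\bar\jmath$ lies in a part $K$ of $J$ and $w_K\in Z_j\setminus Z_J$, so $Z_j\notin\HH$. If $j\in J$ and $Z_j\notin\HH$, then $y_j\in\bigcap\HH$. This puts $y_K$ into $\cl(\HH)$ for the part $K$ containing $j$, although $y_K\notin Z_J$. Hence $\HH=\{Z_j\mid j\in J\}$ and $\cl(\HH)=Z_J$. This proves the claim.

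\medskip
Let $J\in M_E$, and let $R_J$ consist of all nodes except the $\sigma$-nodes and the nodes $y_K$ with $K$ a part of $J$. From any state containing $R_J$, the goal is reached by $r$ repairs. So at the end of the run no state of $[F_E]$ contains $R_J$, and $R_J$ contains a cube of $F_E$ by~\eqref{eq:sub}. By Claims~\ref{cl:Z} and~\ref{cl:star} this cube is $Z_J$. These cubes are distinct, so the run learns at least $\mu=|M_E|$ cubes.

We have $|\KK_E|=r\mu^{1/r}$, and there are $O(\log\mu)$ nodes of lower rank. An instance of this kind with $\nu$ nodes has size $O(\nu^4)$. Hence $n\le\mu^{5/r}$ for large $E$, and $n^\lambda\le\sqrt\mu$. Finally, $|M_{h+1}|=2^{|M_h|/2}$ gives $|M_h|\ge4\exp_h(1)$ by induction. Thus $\sqrt\mu=2^{|M_{E-1}|/4}\ge\exp_E(1)$, and the theorem follows.
\end{proof}

\subsection{Exact Generalization}

In the run above, the cubes are minimal only with respect to incomplete frames. A natural remedy is to refine the lower frames whenever they prevent a fact from being dropped. This is the idea of blocking counterexamples to generalization, due to Hassan, Bradley and Somenzi~\cite{HBS13}, which we use with no limit on the recursion. The resulting clauses are minimal with respect to bounded reachability, as in model-based interpolation (see~\cite{FS22}). Let PDR$^*$ call $\Block^*$ in place of $\Block$, and accept as soon as a round returns true.

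\begin{quote}
$\Test(R,t)$: If $t=0$, return true. While $R$ is not blocked at level $t$, choose $a$ as in $\Block$, and return true if $\Block^*(\reg(R,a),t-1)$ does. When the loop ends, return false.

$\Block^*(R,t)$: If $\Test(R,t)$, return true. Put $Z=R$. For each $f\in R$ in turn, delete $f$ from $Z$ if $\Test(Z\setminus\{f\},t)$ returns false. Add $Z$ to $F_t$ and return false.
\end{quote}

Only blocked cubes are learned, so Lemma~\ref{lem:inv}(b) still holds. Calls at level $0$ are made only with $R\subseteq I$. It follows that $\Test(R,t)$ returns true exactly if $R$ is $t$-reachable. Thus every cube learned at level $t$ is minimal among the cubes that are not $t$-reachable. We count these using the decomposition behind the Dreyfus--Wagner algorithm~\cite{DW71}.

\begin{lemma}\label{lem:count}
In a Steiner-like instance, at most $(t+2)^{2^{|\Delta|}}$ subsets of $G$ are minimal among those that are not $t$-reachable.
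\end{lemma}
\begin{proof}
The \emph{defects} of a state $s$ are the facts in $G\setminus s$. An action $a$ turns the defect set $X$ into $(X\setminus\good(a))\cup\bad(a)$. So every action sequence $\omega$ acts monotonically on defect sets, and $\omega(X\cup X')\subseteq\omega(X)\cup X'$. Let $\bot$ be a new symbol. For $S\subseteq\Delta$ and $x\in G\cup\{\bot\}$, let $d(S,x)$ be the least length of a sequence $\omega$ with $\omega(S)\subseteq\{x\}$, or $\infty$ if there is none.

We claim that $Z\subseteq G$ is $t$-reachable if and only if $\Delta$ has a partition into classes $S_i$, with representatives $x_i\notin Z$, such that $\sum_i d(S_i,x_i)\le t$. Given such a partition, run the corresponding sequences one after another. All remaining defects are among the $x_i$.

Conversely, take a sequence of at most $t$ actions that reaches $Z$. By monotonicity we may omit the actions with $\good(a)=\emptyset$. Start with singleton classes, each represented by its element. When $a$ is applied, merge the classes whose representatives lie in $\good(a)$, if there are any. Represent the merged class by the element of $\bad(a)$, or by $\bot$ if $\bad(a)=\emptyset$. By the concatenation just described, this increases $\sum_i d(S_i,x_i)$ by at most one. Every representative is always a current defect or $\bot$, so at the end none is in $Z$.

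Hence $t$-reachability of $Z$ depends only on its \emph{profile}, the function that maps $S\subseteq\Delta$ to $\min\{t+1,\min_{x\notin Z}d(S,x)\}$. If $Z$ and $Z'$ have the same profile, then so does $Z\cap Z'$. Therefore distinct minimal sets have distinct profiles.
\end{proof}

\begin{theorem}\label{thm:exact}
On a $(0,2)$ instance, every run of PDR$^*$ learns at most $k(k+2)^{4^k}$ cubes and takes time $2^{2^{O(k)}}n^{O(1)}$.
\end{theorem}
\begin{proof}
We may assume $|\Delta|\le2k$. As in Lemma~\ref{lem:inv}(a), each call of $\Block^*$ that returns false adds a new cube to its frame. So Lemma~\ref{lem:count} gives the stated bound on the number $m$ of these calls. Each of them calls $\Test$ at most $|G|+1$ times. A call of $\Test$ makes at most one call of $\Block^*$ that returns true, and such a call invokes $\Test$ only once. Hence the calls of $\Block^*$ that return true form at most $m(|G|+1)+1$ chains of length at most $k+1$. By~\eqref{eq:sub}, every step takes time polynomial in $m+n$.
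\end{proof}

\begin{theorem}\label{thm:dexp}
For every integer $\lambda\ge1$ there is an $\varepsilon>0$ such that, for infinitely many $k$, some binary $(0,2)$ instance with $|\Delta|\le k$ has no plan of length at most $k$ and has no clausal certificate with fewer than $2^{2^{\varepsilon k}}n^\lambda$ cubes.
\end{theorem}
\begin{proof}
Let $T$ be a set of $q$ terminals, with $q$ even and large. The subsets of $T$ of size $q/2$ are paired by complementation. Fix three of them that cover $T$ and intersect pairwise, and let $\mathcal J$ be the set of transversals containing these three. Then $m=|\mathcal J|=2^{\binom{q}{q/2}/2-3}$. Add a node $x_S$ for each subset $S$ of size $q/2$, and a node $y_J$ for each $J\in\mathcal J$. The actions are the arcs $\tau\to x_S$ for $\tau\in S$, the arcs $x_S\to y_J$ for $S\in J$, and a repair of each single node $y_J$.

A plan uses at least $q$ arcs leaving terminals, and the sets indexing their heads cover $T$. If there are at least three such heads, the plan needs three more arcs and a repair. Otherwise there are two, indexed by complementary sets. Arcs leaving them have different heads, so the plan needs two more arcs and two repairs. Thus no plan is shorter than $\ell=q+4$.

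Let $s_J$ be the state in which only $y_J$ is $0$. It is reached by $d=q+3$ arcs through the three fixed sets, and one repair leads from it to the goal. If $J\ne J'$, choose $S\in J$ with $T\setminus S\in J'$. Routing the terminals through $x_S$ to $y_J$ and through $x_{T\setminus S}$ to $y_{J'}$ shows that $s_J\cap s_{J'}$ is $(q+2)$-reachable.

Apply Lemma~\ref{lem:prod} with $r=5\lambda+1$, so that $k=r(q+4)-1$. For large $q$ there are $O(m)$ nodes, and $n\le m^5$. Every certificate therefore has at least $m^r\ge m\cdot n^\lambda$ cubes, and $m=2^{2^{\Omega(k/r)}}$.
\end{proof}

\section{Summary of Results}\label{sec:sum}

The two systems of restrictions can be combined freely.

\begin{corollary}\label{cor:dich}
Let $\Gamma\subseteq\{P,U,B,S\}$, $0\le p\le\infty$ and $1\le e\le\infty$, and consider the $(p,e)$ instances that satisfy $\Gamma$.
\begin{enumerate}
\item If $P\in\Gamma$, or if $p=0$ and either $e\le2$ or $U\in\Gamma$, then every run of PDR learns a number of cubes bounded in terms of $k$, and PDR is a fixed-parameter algorithm.
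\item Otherwise there are instances on which every run learns $n^{\Omega(k)}$ cubes, and no resolution of the choices makes PDR a fixed-parameter algorithm.
\end{enumerate}
\end{corollary}
\begin{proof}
The first case follows from Theorems~\ref{thm:P} and~\ref{thm:02} and Lemma~\ref{lem:time}. In the second case the class contains the first class of Theorem~\ref{thm:hard} if $p\ge1$, and the second class if $p=0$.
\end{proof}

By~\cite{BJOS}, bounded planning is fixed-parameter tractable in the first case and W[1]-hard in the second. So unless $\mathrm{FPT}=\mathrm{W}[1]$, PDR is fixed-parameter on one of these classes exactly when some algorithm is. The remaining entries of Table~\ref{tab} are Theorems~\ref{thm:tower}, \ref{thm:exact} and~\ref{thm:dexp}.

\begin{corollary}
With the encodings below, PDR is a fixed-parameter algorithm for \textsc{Vertex Cover}, unweighted \textsc{Directed Steiner Tree} and \textsc{$k$-Path}, each parameterized by the solution size.
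\end{corollary}
\begin{proof}
For \textsc{Vertex Cover}, use a goal variable for each edge, and for each vertex an action that sets the variables of its edges. Theorem~\ref{thm:P} applies with $c=2$.

For \textsc{Directed Steiner Tree}, use the correspondence of~\cite[Section~6.2]{BJOS}. The non-root vertices are the nodes. An edge from the root to $v$ becomes a repair of $v$, and an edge $(u,v)$ between non-root vertices becomes the arc $v\to u$. Theorem~\ref{thm:02} applies.

For \textsc{$k$-Path}, use a position variable, a counter with goal value $k$, and a consumable variable for each vertex. The position starts at a new vertex adjacent to all others. An action moves along an edge to an unconsumed vertex, consumes it and increments the counter. Theorem~\ref{thm:cons} applies with $b=2$ and $p=3$.
\end{proof}

\section{Discussion}\label{sec:disc}

The two tractable fragments of~\cite{BJOS} turn out to share a property. Once the goals have been counted, the absence of a short plan has a proof with a number of clauses that depends only on $k$, and PDR finds such a proof whatever choices it makes. The lower bounds of Section~\ref{sec:hard} concern this form of proof. Their instances are easy for an algorithm that detects independent components, so it would be of interest to repeat the analysis for frames that may use auxiliary variables.

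Implementations of PDR have further features, and Proposition~\ref{pro:rel} covers only one of them on one fragment. We do not know whether Theorem~\ref{thm:P} survives relative induction, since our bound on the size of a learned cube does not carry over. We have not analysed clause propagation, the rescheduling of obligations, or search in the opposite direction. We also do not know whether the doubly exponential bound for post-unique instances is tight.

Finally, Theorem~\ref{thm:tower} relies on unfavourable choices among the minimal cubes. Does dropping facts in a uniformly random order give an elementary bound in expectation on $(0,2)$ instances? By Theorem~\ref{thm:dexp}, such a bound would have to be at least doubly exponential.

\end{document}
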